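\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{Theo}{\bf Theorem}
\newtheorem{Lem}{\bf Lemma}
\newtheorem{Assum}{\bf Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Scalar Transmission over Binary-Input Erasure, Gaussian and Noisy Symmetric Channels: The Bhattacharyya Parameter Determines the Optimal MSE Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning uplinks can protect the quantization bits of a gradient component unequally, guided by a weighted sum of Bhattacharyya parameters on an erasure channel. We ask how such a criterion compares with the true optimum over all encoders and decoders. For one uniform scalar sent over $N$ uses of a binary-input memoryless symmetric channel without feedback, we prove that the optimal mean square error (MSE) equals the minimum of a weighted pairwise Bhattacharyya sum, up to a factor $\exp(O(N^{5/6}))$. This holds for every erasure channel, every binary-input Gaussian channel, and every symmetric channel with Bhattacharyya parameter $Z\ge 3/5$. On these channels the optimal MSE exponent therefore depends only on $Z$. For all other symmetric channels, the same holds for error moments above an explicit order. For $Z\ge3/5$ we also show that the MSE exponent lies between $\frac23\ln\frac{2}{1+Z}$, which equal error protection attains, and $1+\frac{1-Z}{5(1+Z)}$ times this value. The remaining gap is at most $5\%$ and vanishes as $Z\to1$, whereas Merhav's converse leaves a gap of at least $50\%$.
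\end{abstract}

\section{Introduction}
In federated learning (FL), clients repeatedly send real-valued gradients to a server over noisy links. Xiao, Kang and Liu \cite{xiao} observe that such a transmission involves a single source symbol, so the separation theorem does not apply. They encode each gradient component separately and obtain unequal error protection (UEP) from a polar code. They tune the design on the binary erasure channel (BEC), using a sum of Bhattacharyya parameters weighted by the significance of the bits. This raises three questions. Is a weighted Bhattacharyya sum the right criterion, or only a convenient upper bound? Do conclusions for the BEC carry over to other channels? And how much can any UEP scheme gain over equal error protection (EEP)?

These questions belong to the classical problem of parameter modulation and estimation. On the Gaussian channel with unlimited bandwidth, Burnashev \cite{burnashev} found the exact exponent of the mean square error (MSE), and quantization followed by EEP attains it. For discrete memoryless channels, the separate scheme was analyzed in \cite{hochwald}, \cite{merhav}, and Merhav \cite{merhav} gave a converse for arbitrary encoders. In terms of the cutoff rate $R_0$, random EEP codes achieve the MSE exponent $\frac23R_0$, while that converse is never smaller than $R_0$. Weinberger and Merhav \cite{weinberger} gave converses for the band-limited Gaussian channel and suggested that UEP might improve the achievable exponent. Limits on the protection of individual bits were studied in \cite{borade}. Chung \emph{et al.} \cite{chung} showed that superposition coding improves on random EEP codes over very noisy binary symmetric channels when the quantization rate is fixed above $R_0/3$.

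A converse for arbitrary encoders faces two obstacles. First, errors between nearby source values are cheap, so a lower bound on the block error probability says little about the MSE. Second, an encoder may place nearby source values in dense clusters of codewords, and a union bound may then count one error event exponentially many times.

This paper overcomes both obstacles for a uniform scalar source and binary-input memoryless symmetric (BMS) channels. For the MSE, the results are as follows.
\begin{itemize}
\item On every BEC, every binary-input Gaussian channel, and every BMS channel with Bhattacharyya parameter $Z\ge3/5$, the optimal MSE equals the optimal weighted Bhattacharyya sum up to a subexponential factor (Theorem \ref{th1}). In particular, at every signal-to-noise ratio, antipodal signaling in Gaussian noise has the same optimal exponent as the BEC with $\epsilon=e^{-E_s/N_0}$.
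\item On every BMS channel with $Z\ge3/5$, no scheme improves on the EEP exponent $\frac23R_0$ by more than $5\%$, and the possible relative gain tends to zero as $Z\to1$ (Theorem \ref{th2}). Burnashev's conclusion thus holds for all BMS channels in the weak-signal limit.
\end{itemize}
We do not determine the exact value of the exponent at a fixed $Z$.

The proof shows that overcounting defeats itself. If many codewords explain the same output, then pairs of those codewords make an even larger contribution to the weighted sum, and this is impossible at the largest term. For equally protected messages, the tightness of union bounds was studied by Barg and McGregor \cite{barg}. Finding close pairs inside a decoding list goes back to Elias and to Shannon, Gallager and Berlekamp \cite{sgb}. Variance bounds for the information densities of arbitrary codes appear in \cite{pv}.

\section{System Model}\label{model}
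The source $U$ is uniform on $[0,1]$ and represents one normalized gradient component. Logarithms are natural, $h$ is the binary entropy function, and $d_H$ is the Hamming distance.

\textbf{Channel:} A BMS channel $W$ has inputs $\pm1$ and output densities $W_\pm(y)$ with $W_-(y)=W_+(-y)$. Here $y\mapsto-y$ is a measure-preserving involution of the output alphabet, which may be discrete or continuous. The channel is used $N$ times without feedback. We write
\begin{align}
Z=\int\sqrt{W_+W_-},\qquad \Lambda=\ln\frac1Z,\qquad \theta=\frac{1-Z}{1+Z},\qquad R_0=\ln\frac{2}{1+Z}=\ln(1+\theta),
\end{align}
and assume $0<Z<1$. The BEC($\epsilon$) has $Z=\epsilon$. The binary-input Gaussian channel has $W_\pm=\mathcal N(\pm a,1)$ and $Z=e^{-a^2/2}$.

\textbf{Encoding and Reconstruction:} The encoder is any measurable map $\psi:[0,1]\to\{\pm1\}^N$. The decoder is any measurable real-valued function $\varphi$ of the output $Y=(Y_1,\dots,Y_N)$.

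\textbf{Distortion:} For a fixed order $\rho>1$, let
\begin{align}
D_N(W)=\inf_{\psi,\varphi}\E|\varphi(Y)-U|^\rho .
\end{align}
The MSE is the case $\rho=2$. Stochastic quantization and shared randomness cannot reduce $D_N(W)$, since the randomness can be fixed at a favorable value. We denote by $\underline E(W)$ and $\overline E(W)$ the lower and upper limits of $-\frac1N\ln D_N(W)$. All constants in $O(\cdot)$ depend only on $\rho$ and $Z$.

\section{Bhattacharyya sum based scheme}\label{scheme}
\subsection{Quantization and channel coding}
For an ordered codebook $\mathcal C=(x(1),\dots,x(M))$ of length $N$, define
\begin{align}
B(\mathcal C)=\frac1{M^\rho}\Big[1+\frac1M\sum_{m,m'}|m-m'|^\rho Z^{d_H(x(m),x(m'))}\Big],\qquad B_N(Z)=\inf_{M,\mathcal C}B(\mathcal C).\label{defB}
\end{align}
The two terms account for quantization and transmission. Thus $B(\mathcal C)$ is a pairwise counterpart of the criterion in \cite{xiao}.

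Divide $[0,1]$ into $M$ equal cells and send the codeword of the cell containing $U$. The decoder finds the maximum likelihood codeword and outputs the midpoint of its cell. It decodes $m$ as $m'$ with probability at most $Z^{d_H(x(m),x(m'))}$, and the error is then at most $(|m-m'|+\frac12)/M$. The distortion is therefore at most $2^\rho B(\mathcal C)$, and
\begin{align}
D_N(W)\le2^\rho B_N(Z).\label{ach}
\end{align}

\subsection{Layers of quantization digits}\label{layers}
Let $L=\lceil N^{1/6}\rceil$. A \emph{layered codebook} has $M=K^L\le2^N$ codewords for some integer $K\ge2$. We identify the message $m$ with the digits $a_1,\dots,a_L\in\{0,\dots,K-1\}$ of $m-1=\sum_ja_jK^{j-1}$.

For $0\le j\le L$, a \emph{block of level $j$} is a set of $K^j$ messages that share the digits $a_{j+1},\dots,a_L$. Let $\mathrm{lev}(m,m')$ be the level of the smallest block containing $m$ and $m'$. Define
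\begin{align}
\Gamma=\max_{0\le j\le L}\ \max_{J\text{ of level }j}\ \ln\Big[K^{(\rho-1)j}\sum_{\substack{m,m'\in J\\ \mathrm{lev}(m,m')=j}}Z^{d_H(x(m),x(m'))}\Big].\label{defG}
\end{align}
The terms with $j=0$ equal zero, so $\Gamma\ge0$. There are $M/K^j$ blocks of level $j$, and $|m-m'|<K^j$ within each of them. Hence
\begin{align}
B(\mathcal C)\le M^{-\rho}(1+Le^{\Gamma}).\label{BG}
\end{align}

\section{Distortion Analysis}\label{analysis}
We now show that (\ref{ach}) can be reversed under the following assumption.

\begin{Assum}\label{as}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $W$ is a BEC and $\rho>1$;
\item[(b)] $W$ is a binary-input Gaussian channel and $\rho\ge2$;
\item[(c)] $W$ is a BMS channel with $Z\ge3/5$, and $\rho\ge2$;
\item[(d)] $W$ is a BMS channel and $\rho\ge\frac{4\ln(1/Z)}{1-Z}-1$.
\end{enumerate}
\end{Assum}

\begin{Theo}\label{th1}
Let Assumption \ref{as} hold, and let $(\psi,\varphi)$ have distortion $D$ on $W$. Then there are points $u_1<\dots<u_M$ such that the codebook $\mathcal C=(\psi(u_1),\dots,\psi(u_M))$ satisfies
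\begin{align}
B(\mathcal C)\le D\,e^{O(N^{5/6})}.\label{main}
\end{align}
Consequently,
\begin{align}
\ln D_N(W)=\ln B_N(Z)+O(N^{5/6})=\ln D_N(\mathrm{BEC}(Z))+O(N^{5/6}).\label{univ}
\end{align}
\end{Theo}

\begin{Remark}
Case (c) includes the binary symmetric channels with crossover probability in $[0.1,0.5)$. It also includes every BMS channel with capacity at most $0.4$ bit, since the capacity in bits is at least $1-Z$ \cite{arikan}.
\end{Remark}
\begin{Remark}
The codebook in (\ref{main}) attains distortion $De^{O(N^{5/6})}$ on \emph{every} binary-input memoryless channel with Bhattacharyya parameter at most $Z$, with the maximum likelihood decoder for that channel. Any design for the BEC can thus be thinned to a design for all these channels without loss of exponent.
\end{Remark}
\begin{Remark}
The thinning is necessary. Sending $N$ quantization bits uncoded has distortion at most $1$, while the full codebook has $B(\mathcal C)\ge4^{-\rho}Z(1+Z)^{N-2}$. A restriction on $\rho$ is also necessary. As $\rho\to0$, the exponent is asymptotic to $\rho$ times the capacity \cite{merhav}, which is not a function of $Z$.
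\end{Remark}

The proof uses a one-letter property of an auxiliary channel. Let $V$ be a binary-input channel, not necessarily symmetric, with output laws $V_\pm$. A \emph{replica triple} for $V$ is a triple $(A,A',Y)$ with two properties: $Y$ is the output of one use of $V$ with input $A$, and given $Y$, the law of $(A,A')$ is a mixture of laws of i.i.d.\ pairs. In particular, $(A',Y)$ has the same law as $(A,Y)$. Let $p_\pm=\Prb(A=\pm1)$ and $q(Y)=\Prb(A=1|Y)$. By concavity,
\begin{align}
\Prb(A\ne A')\le2\E[q(Y)(1-q(Y))]\le2p_+p_-.\label{pos}
\end{align}
We call $V$ \emph{admissible} if every replica triple for $V$ satisfies
\begin{align}
\rho I(A;Y)+I(A';Y|A)\ge\Lambda\,\Prb(A\ne A').\label{adm}
\end{align}

\begin{IEEEproof}[Proof of Theorem \ref{th1}]
We use three lemmas, which are proved in the subsections below. The first bounds the overcounting in a union bound by two equivocations.

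\begin{Lem}\label{lem_union}
Let $I_1,I_2$ be nonempty sets of messages, and put
\begin{align*}
\Sigma=\sum_{m_1\in I_1,\,m_2\in I_2}Z^{d_H(x(m_1),x(m_2))},\qquad Q_k(y)=\sum_{m\in I_k}W^N(y|x(m)).
\end{align*}
Let $(m_1,m_2,Y)$, with $m_k\in I_k$, have the density $\sqrt{W^N(y|x(m_1))W^N(y|x(m_2))}/\Sigma$. Then
\begin{align}
\ln\Sigma\le\ln\int\min(Q_1,Q_2)+H(m_1|Y)+H(m_2|Y)+\sqrt{2N/Z}.
\end{align}
\end{Lem}

The second bounds an equivocation by a fraction of $\Gamma$.

\begin{Lem}\label{lem_equiv}
Consider a layered codebook and an admissible channel $V$. Let a message $m$ and a sign vector $S\in\{\pm1\}^N$ have any joint law. Given $(S,m)$, let $Y$ be the output of $N$ memoryless uses of $V$ with inputs $S_ix_i(m)$. Then
\begin{align}
H(m|S,Y)\le\frac{\Gamma}{1+\rho}+O(N^{5/6}).
\end{align}
\end{Lem}

\begin{Lem}\label{lem_adm}
Under Assumption \ref{as}, the channel with $V_+=W_+$ and $V_-=\mu\triangleq\sqrt{W_+W_-}/Z$ is admissible.
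\end{Lem}

We first construct the codebook. Note that $D>0$, since $\psi$ takes finitely many values. The set of $u$ with
\begin{align}
\E\big[|\varphi(Y)-u|^\rho\,\big|\,U=u\big]\le2D\label{good}
\end{align}
has measure at least $1/2$. Let $\delta=2(8D)^{1/\rho}$, and let $v_0<\dots<v_{n-1}$ be a maximal subset of it with spacings at least $\delta$. Maximality gives $n\ge1/(4\delta)$. Each $v_k$ is estimated with error less than $\delta/2$ with probability at least $3/4$. The codewords $\psi(v_k)$ are therefore distinct, and $n\le2^N$.

Put $K=\lfloor n^{1/L}/2\rfloor$. If $K\le1$, then $n<4^L$ and $D\ge e^{-O(L)}$, so (\ref{main}) holds with $M=1$. Otherwise let $M=K^L\ge n4^{-L}$. To the message with digits $(a_j)$ assign the point $u_m=v_k$ with $k=\sum_ja_j(2K)^{j-1}<n$, and let $x(m)=\psi(u_m)$. This is a layered codebook with increasing points $u_m$, and
\begin{align}
M^{-\rho}\le De^{O(L)},\qquad \ln K\le N^{5/6}.\label{size}
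\end{align}
Since $\sum_{i<j}(K-1)(2K)^{i-1}<\frac12(2K)^{j-1}$, we also have
\begin{align}
|u_m-u_{m'}|\ge\delta K^{j-1}/2\qquad\text{whenever }\mathrm{lev}(m,m')=j\ge1.\label{gap}
\end{align}

It remains to bound $\Gamma$. We may assume that the maximum in (\ref{defG}) is attained at a block of level $j\ge1$. This block contains two distinct blocks $I_1,I_2$ of level $j-1$ whose sum $\Sigma$ satisfies
\begin{align}
e^\Gamma\le K^{(\rho-1)j+2}\,\Sigma.\label{pick}
\end{align}
By (\ref{gap}), for each $y$ the estimate $\varphi(y)$ is at distance at least $\delta K^{j-1}/4$ from all points of $I_1$ or from all points of $I_2$. Markov's inequality and (\ref{good}) give
\begin{align}
\int\min(Q_1,Q_2)\le2K^{j-1}\cdot2D\,(\delta K^{j-1}/4)^{-\rho}=2^{\rho-1}K^{(1-\rho)(j-1)}.\label{overlap}
\end{align}
Combining (\ref{size}), (\ref{pick}), (\ref{overlap}) and Lemma \ref{lem_union}, we obtain
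\begin{align}
\Gamma\le H(m_1|Y)+H(m_2|Y)+O(N^{5/6}).\label{half}
\end{align}

Under the law in Lemma \ref{lem_union}, set $S=x(m_1)$ and $\tilde Y_i=S_iY_i$. Given $(m_1,m_2)$, the $\tilde Y_i$ are independent. By the symmetry of $W$, the law of $\tilde Y_i$ is $W_+$ if $S_ix_i(m_2)=1$ and $\mu$ otherwise. Also, $m_1$ and $m_2$ are independent given $Y$, because their joint density factorizes. Lemmas \ref{lem_equiv} and \ref{lem_adm} therefore give
\begin{align}
H(m_2|Y)=H(m_2|S,Y)=H(m_2|S,\tilde Y)\le\frac\Gamma{1+\rho}+O(N^{5/6}).
\end{align}
The same bound holds for $m_1$. Thus (\ref{half}) becomes $\Gamma\le\frac{2}{1+\rho}\Gamma+O(N^{5/6})$, and since $\rho>1$,
\begin{align}
\Gamma=O(N^{5/6}).\label{Gsmall}
\end{align}
Now (\ref{BG}) and (\ref{size}) prove (\ref{main}). Together with (\ref{ach}), this gives the first equality in (\ref{univ}). The second follows by applying case (a) to the BEC($Z$).
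\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem_union}}
Let $F_k(y)=\sum_{m\in I_k}\sqrt{W^N(y|x(m))}$. Then $Y$ has density $F_1F_2/\Sigma$, and $P(m_k|y)=\sqrt{W^N(y|x(m_k))}/F_k(y)$. Let
\begin{align*}
\mathcal L=\ln\frac{W^N(Y|x(m_1))}{W^N(Y|x(m_2))},
\end{align*}
which is almost surely finite. Since $Q_k(Y)\ge W^N(Y|x(m_k))$,
\begin{align}
\int\min(Q_1,Q_2)\ge\Sigma\,\E\frac{\min(Q_1(Y),Q_2(Y))}{F_1(Y)F_2(Y)}\ge\Sigma\,\E\big[P(m_1|Y)P(m_2|Y)e^{-|\mathcal L|/2}\big].
\end{align}
By Jensen's inequality, the logarithm of the last expectation is at least $-H(m_1|Y)-H(m_2|Y)-\frac12\E|\mathcal L|$.

Given $(m_1,m_2)$, the variable $\mathcal L$ is a sum of at most $N$ independent terms. Each has the law of $\xi=\ln(W_+/W_-)$ under $\mu$, which is symmetric about zero. Moreover, $\E_\mu\xi^2\le8\E_\mu\cosh(\xi/2)\le8/Z$. Hence $\frac12\E|\mathcal L|\le\sqrt{2N/Z}$, which completes the proof.

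\subsection{Proof of Lemma \ref{lem_equiv}}
The idea is to find the most significant digit that the output leaves uncertain, and then to draw a second message that differs from $m$ in that digit.

\textbf{Concentration:} Let $J_j$ be the block of level $j$ that contains $m$, and let $A_i=S_ix_i(m)$. For $1\le j\le L$, define
\begin{align}
\Delta_j=-\ln P(J_{j-1}|J_j,S,Y)\ge0,\qquad\bar\Delta_j=\E[\Delta_j|S,m].
\end{align}
The Efron--Stein inequality \cite[Theorem 3.1]{blm} states that a square-integrable function $f$ of independent variables satisfies $\mathrm{Var}f\le\sum_i\E(f-f_i)^2$, for any functions $f_i$ not depending on the $i$-th variable. We apply it to $f=\Delta_j$, conditionally on $(S,m)$. We obtain $f_i$ by replacing $Y$ with $Y_{\sim i}$, the output without its $i$-th entry.

By Bayes' rule, $f_i-f=\imath_j-\imath_{j-1}$, where
\begin{align}
\imath_k=\ln\frac{V_{A_i}(Y_i)}{p(Y_i|J_k,S,Y_{\sim i})}.
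\end{align}
We have $\E e^{-\imath_k}\le1$. Since $e^{\imath_k}\le1/P(A_i|J_k,S,Y_{\sim i})$ and $A_i$ is binary, we also have $\E e^{\imath_k}\le2$. The inequality $z^2\le e^z+e^{-z}-2$ gives $\E\imath_k^2\le1$. Therefore
\begin{align}
\E(\Delta_j-\bar\Delta_j)^2\le4N.\label{var}
\end{align}

\textbf{Selection of a level:} Put $t=N^{2/3}$. Let $\ell$ be the largest $j$ with $\bar\Delta_j\ge t$, or $\ell=0$ if there is none. Both $\ell$ and $G\triangleq(S,\ell,J_\ell)$ are functions of $(S,m)$, so conditioning on $G$ does not alter the channel.

The numbers $\Prb(m\in J|S,Y)/(L+1)$ form a distribution on the blocks $J$ of all levels. Bounding entropy by cross entropy gives
\begin{align*}
H(G|S,Y)\le\ln(L+1)+\E\sum_{j>\ell}\Delta_j=\ln(L+1)+\E\sum_{j>\ell}\bar\Delta_j\le\ln(L+1)+Lt.
\end{align*}
Hence
\begin{align}
H(m|S,Y)\le H(m|G,Y)+O(N^{5/6}).\label{genie}
\end{align}

\textbf{The second message:} Draw $m'$ so that $m$ and $m'$ are i.i.d.\ given $(G,Y)$, and let $\ell'=\mathrm{lev}(m,m')$. Since $m'\in J_\ell$, we have $\ell'\le\ell$. Let $R$ be the ratio
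\begin{align*}
\frac{\Prb(m\in J|S,Y)}{\Prb(\ell=j,\ m\in J|S,Y)}
\end{align*}
evaluated at $(j,J)=(\ell,J_\ell)$. Summing over $(j,J)$ shows that $\E R\le L+1$. Given $(S,m,Y)$ with $\ell\ge1$, the probability that $m'\in J_{\ell-1}$ is at most $Re^{-\Delta_\ell}$. By (\ref{var}) and Chebyshev's inequality,
\begin{align}
\eta\triangleq\Prb(\ell'<\ell)&\le\Prb(\ell\ge1,\ \Delta_\ell<t/2)+(L+1)e^{-t/2}\nonumber\\
&\le\frac{16LN}{t^2}+(L+1)e^{-t/2}=O(N^{-1/6}).
\end{align}
In particular, $\eta\ln M=O(N^{5/6})$.

\textbf{Comparison with $\Gamma$:} A random element $X$ of a finite set with positive weights $w$ satisfies $H(X)+\E\ln w(X)\le\ln\sum w$. Apply this to $(m,m')$ with the weights $Z^{d_H}$, conditionally on $(\ell',J_{\ell'})$. With $\bar d=\E\,d_H(x(m),x(m'))$, definition (\ref{defG}) gives
\begin{align}
\Gamma\ge(\rho-1)\E[\ell']\ln K+H(m,m'|\ell',J_{\ell'})-\Lambda\bar d.
\end{align}
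The first two terms are bounded by
\begin{align*}
\E[\ell']\ln K&\ge\E[\ell]\ln K-\eta\ln M\ge H(m|G)-\eta\ln M,\\
H(m,m'|\ell',J_{\ell'})&\ge H(m,m'|G)-H(\ell',J_{\ell'}|G)\ge H(m,m'|G)-\ln(L+1)-\eta\ln M.
\end{align*}
Using $H(m'|m,G,Y)=H(m|G,Y)$, we conclude that
\begin{align}
\Gamma+O(N^{5/6})&\ge\rho H(m|G)+H(m'|m,G)-\Lambda\bar d\nonumber\\
&=(1+\rho)H(m|G,Y)+\big[\rho I(m;Y|G)+I(m';Y|m,G)-\Lambda\bar d\,\big].\label{bracket}
\end{align}

\textbf{Reduction to one letter:} Let $A_i'=S_ix_i(m')$ and $G_i=(G,Y_1,\dots,Y_{i-1})$. Given $(m,G_i)$, the output $Y_i$ has law $V_{A_i}$. Thus $I(m;Y_i|A_i,G_i)=0$, and
\begin{align*}
I(m;Y_i|G_i)&=I(A_i;Y_i|G_i),\\
I(m';Y_i|m,G_i)&=I(m,m';Y_i|A_i,G_i)\ge I(A_i';Y_i|A_i,G_i).
\end{align*}
The symbols $A_i$ and $A_i'$ are i.i.d.\ given $(G,Y)$. Averaging over $Y_{i+1},\dots,Y_N$ shows that, conditionally on $G_i$, the triple $(A_i,A_i',Y_i)$ is a replica triple for $V$.

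We apply (\ref{adm}) to it, average over $G_i$, and sum over $i$. Since $\bar d=\sum_i\Prb(A_i\ne A_i')$, the chain rule shows that the bracket in (\ref{bracket}) is nonnegative. Together with (\ref{genie}), this proves the lemma.

\subsection{Proof of Lemma \ref{lem_adm}}
Fix a replica triple and write $\pi=\Prb(A\ne A')$. We may assume that $p_+p_->0$.

\textbf{Erasure channel:} Here $\mu$ is concentrated on the erasure symbol. The event $\{A=1,A'=-1\}$ has probability $\pi/2$ and forces an erasure, which has probability $Z$ under $V_+$. Hence $I(A';Y|A)\ge\pi\Lambda/2$.

Let $r=p_-+p_+Z$ be the probability of an erasure. By (\ref{pos}), $\pi\le2p_+p_-Z/r$. The concavity of $z\ln(1/z)$ gives $r\ln(1/r)\ge p_+Z\Lambda$. Therefore $I(A;Y)\ge p_-\ln(1/r)\ge\pi\Lambda/2$, and (\ref{adm}) holds for all $\rho\ge1$.

\textbf{Gaussian channel:} Here $V_+=\mathcal N(a,1)$, $V_-=\mathcal N(0,1)$ and $\Lambda=a^2/2$. Let $\mathrm{mmse}(\gamma)$ be the minimum MSE of estimating $(1+A)/2$ from $\sqrt\gamma(1+A)/2$ in standard Gaussian noise. This function is nonincreasing, and $I(A;Y)=\frac12\int_0^{a^2}\mathrm{mmse}(\gamma)\,d\gamma$ by \cite{gsv}. With (\ref{pos}), we get
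\begin{align}
I(A;Y)\ge\Lambda\,\E[q(Y)(1-q(Y))]\ge\pi\Lambda/2,
\end{align}
which gives (\ref{adm}) for $\rho\ge2$.

\textbf{General BMS channel:} By (\ref{pos}), $\pi=2\alpha p_+p_-$ for some $\alpha\in[0,1]$, and $\Prb(A'\ne a|A=a)=\alpha p_{-a}$. Define
\begin{align}
\Phi(\alpha)=\sum_{a=\pm1}p_a\,\KL\big(V_a\,\|\,(1-\alpha p_{-a})V_a+\alpha p_{-a}V_{-a}\big).
\end{align}
Then $I(A;Y)=\Phi(1)$. Comparing the conditional law of $A'$ given $(A,Y)$ with the law proportional to $P(a'|A)V_{a'}(Y)$ gives
\begin{align}
I(A';Y|A)\ge\E\ln\frac{V_{A'}(Y)}{\sum_{a'}P(a'|A)V_{a'}(Y)}=\Phi(\alpha).
\end{align}
The equality holds because $(A',Y)$ and $(A,Y)$ have the same law, so the numerator may be replaced by $V_A(Y)$.

For $0<s<1$, let $P_s=sV_++(1-s)V_-$ and $\mathcal I(s)=\int(V_+-V_-)^2/P_s$. Differentiation in $u$ shows that
\begin{align*}
\KL(V_-\|P_u)=\int_0^us\,\mathcal I(s)\,ds,\qquad\KL(V_+\|P_{1-u})=\int_{1-u}^1(1-s)\,\mathcal I(s)\,ds.
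\end{align*}
Thus $\Phi(\alpha)=\int\mathcal I\,d\omega_\alpha$, where $\omega_\alpha$ has density $p_-s$ on $[0,\alpha p_+]$ and density $p_+(1-s)$ on $[1-\alpha p_-,1]$. The measure $\omega=\rho\omega_1+\omega_\alpha$ has total mass
\begin{align}
\tfrac12(\rho+\alpha^2)p_+p_-\ge\tfrac14(1+\rho)\pi,\label{mass}
\end{align}
since $(\rho-\alpha)(1-\alpha)\ge0$. After normalization, its mean is
\begin{align}
\bar s=\frac12+(p_+-p_-)\frac{\rho/6+\alpha^2(2\alpha/3-1/2)}{\rho+\alpha^2}\in\Big[\frac13,\frac23\Big],
\end{align}
because $-1/24\le\alpha^2(2\alpha/3-1/2)\le\alpha^2/6$.

We bound $\mathcal I$ with the odd statistic $T=(\sqrt{W_+}-\sqrt{W_-})/(\sqrt{W_+}+\sqrt{W_-})$. Put $\kappa=1-Z$ and $\tau=\E_\mu T^2$. The even function $w=(\sqrt{W_+}+\sqrt{W_-})^2/4$ satisfies
\begin{align*}
W_+=w(1+T)^2,\qquad Z\mu=w(1-T^2),\qquad\int w=\frac{1+Z}2,\qquad\int wT^2=\frac\kappa2.
\end{align*}
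It follows that $\E_\mu T=0$, $\E_{W_+}T=\kappa$ and $\E_{W_+}T^2=\kappa-Z\tau$. The Cauchy--Schwarz inequality gives $\int wT^4\ge\theta\kappa/2$, and hence $0\le\tau\le\theta$. The variance of $T$ under $P_s$ is
\begin{align}
v(s)=s(\kappa-Z\tau)+(1-s)\tau-s^2\kappa^2,
\end{align}
which is concave in $s$. A second use of Cauchy--Schwarz gives $\mathcal I(s)\ge\kappa^2/v(s)$. By Jensen's inequality and (\ref{mass}),
\begin{align}
\rho I(A;Y)+I(A';Y|A)\ge\frac{(1+\rho)\kappa^2}{4v(\bar s)}\,\pi.
\end{align}
It therefore suffices to show that $4\Lambda v(\bar s)\le(1+\rho)\kappa^2$. Since $v$ is affine in $\tau\in[0,\theta]$,
\begin{align}
v(\bar s)\le\max\big\{\bar s\kappa(1-\bar s\kappa),\ \theta-\bar s^2\kappa^2\big\}\le\kappa.\label{vmax}
\end{align}
This settles case (d).

In case (c) we have $\kappa\le2/5$ and $\rho\ge2$. By (\ref{vmax}) and $\bar s\in[\frac13,\frac23]$, it suffices to verify that
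\begin{align}
\frac\Lambda\kappa\Big(1-\frac{2\kappa}3\Big)\le\frac98\qquad\text{and}\qquad\frac\Lambda\kappa\Big(\frac1{2-\kappa}-\frac\kappa9\Big)\le\frac34.
\end{align}
The function $\Lambda/\kappa=\sum_{k\ge0}\kappa^k/(k+1)$ is convex and increasing, and it is less than $1.28$ at $\kappa=2/5$. Hence $\Lambda/\kappa\le1+0.7\kappa$, and the first product is at most $1+\kappa/30$. Both factors of the second product increase with $\kappa$, so it is at most $1.28\times0.581<0.75$. This completes the proof.

\section{Allocation of quantization bits and the gain of UEP}\label{alloc}
Lemma \ref{lem_equiv} also limits the number of quantization bits that a good scheme can convey: its rate cannot exceed the capacity of any admissible channel. We apply this with an erasure channel. Define
\begin{align}
F(\lambda)=\ln2-h\Big(\frac{1-\lambda}2\Big)+\frac{1-\lambda}2\Lambda .
\end{align}
Then $F(0)=\Lambda/2$, $F(\theta)=R_0$, $F'(\theta)=0$ and $F''(\lambda)=1/(1-\lambda^2)$. Thus $F$ decreases on $[0,\theta]$. Since $(1+\rho)\theta\ln2>R_0$, the equation
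\begin{align}
(1+\rho)\lambda\ln2=F(\lambda)\label{root}
\end{align}
has a unique solution $\lambda^*$ in $(0,\theta)$.

\begin{Theo}\label{th2}
Under Assumption \ref{as},
\begin{align}
\frac\rho{1+\rho}R_0\le\underline E(W)\le\overline E(W)\le\frac\rho{1+\rho}F(\lambda^*).\label{sand}
\end{align}
In particular, for the MSE on every BMS channel with $Z\ge3/5$,
\begin{align}
\frac23\ln\frac2{1+Z}\le\underline E(W)\le\overline E(W)\le\Big(1+\frac{1-Z}{5(1+Z)}\Big)\frac23\ln\frac2{1+Z}.\label{five}
\end{align}
\end{Theo}

\begin{Remark}
A quantizer with $n$ bits has MSE at least $4^{-n}/12$. Under Assumption \ref{as} with $\rho=2$, coming within a subexponential factor of $D_N(W)$ therefore requires at least $NR_0/(3\ln2)-o(N)$ bits. The proof below shows that $\lambda^*N+O(N^{5/6})$ bits suffice. For $Z\ge3/5$, these two rates differ by at most $5\%$.
\end{Remark}

\begin{IEEEproof}
The lower bound is the known EEP bound \cite{merhav}. Independent uniform codewords give $\E B(\mathcal C)\le M^{-\rho}+Me^{-NR_0}$. Take $M=\lceil e^{NR_0/(1+\rho)}\rceil$ and use (\ref{ach}).

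For the upper bound, write $\lambda=\lambda^*$ and $\bar\lambda=1-\lambda$. We claim that $V=\mathrm{BEC}(\bar\lambda)$ is admissible. In a replica triple for $V$, we have $A=A'$ unless $Y$ is erased. Given an erasure, $A\ne A'$ with probability $4zp_+p_-$ for some $z\in[0,\frac12]$. Hence $\Prb(A\ne A')=4p_+p_-\bar\lambda z$, and
\begin{align}
I(A;Y)=\lambda h(p_+)\ge4p_+p_-\lambda\ln2,\qquad I(A';Y|A)=\sum_{a=\pm1}p_a\,g(2zp_{-a}),
\end{align}
where
\begin{align}
g(z)=h(\bar\lambda z)-\bar\lambda h(z)=\bar\lambda z\ln\frac1{\bar\lambda}+\sum_{k\ge2}\frac{\bar\lambda-\bar\lambda^k}{k(k-1)}z^k.
\end{align}
All coefficients are nonnegative, and $p_+^{k-1}+p_-^{k-1}\ge2^{2-k}$ for every integer $k\ge1$. Therefore $I(A';Y|A)\ge4p_+p_-g(z)$, and it suffices to show that
\begin{align}
f(z)=\rho\lambda\ln2+g(z)-\Lambda\bar\lambda z\ge0\qquad\text{on }[0,\tfrac12].
\end{align}
The function $f$ is convex, and $f(\frac12)=0$ by (\ref{root}). Moreover, $f'(\frac12)=\bar\lambda\big(\ln\frac{1+\lambda}{1-\lambda}-\Lambda\big)\le0$ because $\lambda\le\theta$. This proves the claim.

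Now take any scheme with distortion $D$. By the proof of Theorem \ref{th1}, either $D\ge e^{-O(L)}$, or there is a layered codebook satisfying (\ref{size}) and (\ref{Gsmall}). In the second case, apply Lemma \ref{lem_equiv} to this codebook and to $V$, with $m$ uniform and $S=(1,\dots,1)$. Since $V$ has capacity $\lambda\ln2$,
\begin{align}
\ln M-N\lambda\ln2\le H(m|Y)=O(N^{5/6}).
\end{align}
In both cases $\ln(1/D)\le N\rho\lambda\ln2+O(N^{5/6})$. By (\ref{root}), this proves (\ref{sand}).

Finally, let $\rho=2$ and $Z\ge3/5$, so that $\theta\le1/4$. The concavity of $\ln(1+\theta)$ gives $R_0\ge0.892\,\theta$, and hence $\lambda^*\ge R_0/(3\ln2)\ge0.428\,\theta$. By Taylor's theorem,
\begin{align}
\frac{F(\lambda^*)-R_0}{R_0}\le\frac{(\theta-\lambda^*)^2}{2(1-\theta^2)R_0}\le\frac{0.572^2}{2\cdot\frac{15}{16}\cdot0.892}\,\theta<\frac\theta5,
\end{align}
which proves (\ref{five}).
\end{IEEEproof}

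\section{Numerical Results}
Table \ref{tab} evaluates the bounds for the MSE on the BEC($Z$). The converse of \cite{merhav} is the smaller of Gallager's function $E_0(2)$ and the zero-rate expurgated exponent $\Lambda/2$, and it equals $\Lambda/2$ in every row. The two bounds of Theorem \ref{th2} also hold for the binary-input Gaussian channel with the same $Z$. In the last four rows they hold for every BMS channel with that $Z$.

\begin{table}[h]
\caption{Bounds on the optimal MSE exponent, in nats per channel use.}
\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$Z$ & EEP bound $\frac23R_0$ & Converse of Theorem \ref{th2} & Remaining gap & Converse of \cite{merhav}\\ \hline
0.3 & 0.2872 & 0.3256 & 13.4\% & 0.6020\\ \hline
0.5 & 0.1918 & 0.2043 & 6.5\% & 0.3466\\ \hline
0.6 & 0.1488 & 0.1554 & 4.5\% & 0.2554\\ \hline
0.7 & 0.1083 & 0.1115 & 2.9\% & 0.1783\\ \hline
0.8 & 0.0702 & 0.0714 & 1.7\% & 0.1116\\ \hline
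0.9 & 0.0342 & 0.0345 & 0.8\% & 0.0527\\ \hline
\end{tabular}
\end{table}

The room left for UEP in the exponent shrinks as the channel gets worse. This does not conflict with the gains reported in \cite{xiao}, which compare particular codes at short block lengths. It shows that, on poor channels, such gains cannot persist as a substantial advantage in the MSE exponent over the best EEP codes.

\section{Conclusion}
For a uniform scalar, a weighted Bhattacharyya sum gives the optimal MSE up to a subexponential factor on erasure channels, binary-input Gaussian channels, and all BMS channels with $Z\ge3/5$. On these channels, the BEC with the same Bhattacharyya parameter is an exact model for the optimal exponent. For $Z\ge3/5$, separate coding with EEP is within $5\%$ of that exponent and is asymptotically optimal as $Z\to1$. We have not settled whether the remaining gap can be closed at a fixed $Z$, or whether the equivalence for the MSE extends to all BMS channels with $Z<3/5$.

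\end{document}
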